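# The Price of Storing Averages in Summaries for Range Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical histogram stores the average of each bucket, and a classical wavelet summary stores true coefficients of the data. Under squared error these values are optimal for equality queries, but not for range queries. We determine how much they lose in the worst case, and how much extra space makes up for the loss. The error is summed over all ranges of a one-dimensional array of length $n$.

First, we compare histograms of averages with the best $B$-bucket histogram that stores arbitrary values, for $3\le B\le n/2$. The limiting error ratio is exactly $3/2$: with $O_\epsilon(B\log(n/B))$ buckets, averages come within a factor $3/2+\epsilon$, and no budget of $o(n)$ buckets guarantees a constant below $3/2$. To guarantee a factor $R$ with $2\le R\le n/B$, it is necessary and sufficient to use $\Theta(B\log(n/B)/\log R)$ buckets.

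Second, we show that extra space helps Haar wavelets far less. If $n$ is a power of two and $4\le 2B\le K\le n/16$, the worst-case error ratio between the best $K$ true Haar coefficients of the array and the best $B$ arbitrary coefficients is $\Theta(n/K)$.

## 1 Introduction

A database system estimates the number of records in a range from a small summary of the attribute value distribution. The usual summary is a histogram that records the average, or equivalently the count, of each bucket. Counts are easy to maintain, and they give exact answers to queries aligned with the buckets. For equality queries they also minimize the squared error, so only the boundaries need to be optimized [5].

Gilbert, Kotidis, Muthukrishnan and Strauss [3] studied the sum-squared error over all range queries, and called the best histogram of averages OPT-A. They noticed that the stored values can be re-optimized once the boundaries are fixed, and in one experiment this beat OPT-A by up to 41%. On their data they also found that space was better spent on additional buckets than on richer statistics per bucket. Together these observations raise a question. *Can additional buckets always make up for storing averages, and how many are needed?*

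We know of no earlier worst-case answer. Muthukrishnan and Strauss [9] gave approximation algorithms for histograms with arbitrary values, viewing them as piecewise linear approximations to the prefix sums. In that view, our question compares interpolation with least-squares fitting. It resembles the distinction between vertex-restricted and unrestricted curve simplification [6].

The familiar comparisons suggest a small loss. In the maximum norm, interpolating at the same breakpoints loses at most a factor of two. For a fixed smooth function and fine partitions, interpolation asymptotically has six times the squared error of least squares [1], which a constant factor more pieces would repair. For general data and squared error the answer is different. Write $m=n/B$. Our contributions are the following.

1. **[Histograms]** Let $B\ge3$ and $m\ge2$, and compare averages with the best $B$-bucket histogram of arbitrary values.

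   Our main result is that $O_\epsilon(B\log m)$ buckets achieve error ratio $3/2+\epsilon$ on every array, while $o(n)$ buckets cannot guarantee any constant below $3/2$.

   We also find the trade-off for smaller budgets. Ratio $R\in[2,m]$ takes $\Theta(B\log m/\log R)$ buckets. With $kB$ buckets, for fixed $k$ and large $B$ and $m$, the worst-case ratio is a staircase: $\Theta(m)$ for $1<k<3$, then $\Theta(m^{1/2})$ for $3<k<5$, then $\Theta(m^{1/3})$ for $5<k<7$, and so on.

2. **[Wavelets]** Guha and Harb [4] studied arbitrary coefficient values for non-Euclidean errors on equality queries. Matias and Urieli [8] showed that, under the range error, the Haar basis is orthogonal when applied to the prefix sums but not when applied to the array itself. In the latter case we show that $K$ true coefficients lose a worst-case factor $\Theta(n/K)$ against $B$ arbitrary ones, for $4\le2B\le K\le n/16$.

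3. **[Heuristics]** The A0 heuristic of [3] meets our histogram upper bounds within a factor of two. For $B\ge16$ and $m\ge8$, both re-optimization and the SAP1 histogram of [3] can beat OPT-A by a factor $\Omega(m)$ in the same space, even on monotone data.

**Map.** Section 2 contains the histogram constructions and the matching lower bounds. Section 3 treats wavelets, Section 4 applies the results to the methods of [3], and Section 5 lists what remains open.

## 2 Histogram approach

The input is an array $A[1..n]$ of non-negative integers, with prefix sums $P(i)=A[1]+\dots+A[i]$ for $0\le i\le n$. A bucketing is a set $T\subseteq\{0,\dots,n\}$ of *boundaries* that contains $0$ and $n$. Consecutive boundaries $a<b$ form the bucket $[a,b]$, which holds $A[a+1],\dots,A[b]$.

A histogram replaces the entries of each bucket by one value and answers range queries from the result. Its SSE is the sum of the squared errors over all ranges. We do not round answers to integers. (Our lower bounds on ratios survive rounding, since the array can be scaled up.)

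Let $\mathrm{AVG}_K(A)$ be the least SSE with at most $K$ buckets that store averages, that is, the error of OPT-A. Let $\mathrm{FREE}_B(A)$ be the least SSE with at most $B$ buckets that store arbitrary reals. We study

$$\rho(n,B,K)=\inf\{R\ge 0:\ \mathrm{AVG}_K(A)\le R\cdot\mathrm{FREE}_B(A)\text{ for all }A\}.$$

Norms are Euclidean, over $\{0,\dots,n\}$. If $e(i)$ is the error on the $i$'th prefix, then

$$SSE=\sum_{a<b}(e(b)-e(a))^2=(n+1)V(e),\qquad V(e)=\min_c\|e-c\|^2=\|e\|^2-\frac{(\sum_i e(i))^2}{n+1}.$$

By Cauchy–Schwarz, if $e$ is nonzero on at most $\sigma$ points, then

$$\Big(1-\frac{\sigma}{n+1}\Big)\|e\|^2\le V(e)\le\|e\|^2.\tag{1}$$

A *$B$-piece function* is a continuous piecewise linear function with at most $B$ pieces and integer breakpoints. Absorbing the constant $c$ into the function gives

$$\mathrm{FREE}_B(A)=(n+1)\min_g\|P-g\|^2,$$

where $g$ ranges over $B$-piece functions. For averages we have $e=P-I_TP$, where $I_T$ denotes linear interpolation at the points of $T$.

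Two simple facts will be used repeatedly. Let $D(t)=P(t+1)-2P(t)+P(t-1)$. If $t\notin T$, then $e-c$ has second difference $D(t)$ at $t$ for every $c$. So, by Cauchy–Schwarz,

$$t\notin T\ \Longrightarrow\ V(P-I_TP)\ge D(t)^2/6.\tag{2}$$

Next, write $P=g+f$, and suppose $T$ contains the breakpoints of $g$. Then $P-I_TP=f-I_Tf$. Define

$$\mathrm{load}(T)=\sum_{\text{buckets }[a,b]}(b-a)\big(f(a)^2+f(b)^2\big).$$

By convexity, $\sum_{a<i<b}(I_Tf)(i)^2\le(b-a)(f(a)^2+f(b)^2)/2$. Hence

$$\|f-I_Tf\|^2\le2\|f\|^2+\mathrm{load}(T).\tag{3}$$

Averages face two obstacles. The first is that the breakpoints of $g$ may be forced on us although $f$ is large there. Interpolation then spreads the large value over a whole bucket, and escaping it takes a geometric sequence of boundaries. This is the source of the logarithm. The second is that $f$ may avoid a neighborhood of zero altogether, so that no boundary is a good one. This is the source of the constant $3/2$.

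### 2.1 Constructions

Throughout this subsection $g$ is an optimal $B$-piece function and $f=P-g$. To prove $\rho\le R$, it suffices to find a bucketing $T$ within the budget that contains the breakpoints of $g$ and has $\|f-I_Tf\|^2\le R\|f\|^2$.

#### 2.1.1 A Warm-up: Geometric Boundaries

Meshes graded toward a singularity are classical in approximation theory (see [2]). Our $f$ has no smoothness, so we shift the mesh at random on a logarithmic scale.

**Lemma 1** *Let $q\ge1$ and $L\ge2$ be integers, and put $w=\min\{q,(\ln L)/(2q)\}$. There is a bucketing $T$ that contains the breakpoints of $g$, has at most $(2q-1)(B+n/L)$ buckets, and satisfies*

$$\mathrm{load}(T)\le\frac{30L^{1/q}}{w}\|f\|^2,\qquad\|f-I_Tf\|^2\le\frac{32L^{1/q}}{w}\|f\|^2.$$

**Proof.** Cut the pieces of $g$ into at most $B+n/L$ segments of length at most $L$. Let $r=e^2L^{1/q}$, choose $\theta$ uniformly in $[0,w]$, and set $y_j=r^je^{-\theta}/w$ for $1\le j\le q$. Since $we^w\le e^{2w}\le\min\{e^{2q},L^{1/q}\}$, we have $y_1\ge1$ and $y_q\ge L$.

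Let $T$ contain the ends of all segments. In each segment $[a,b]$, also add those points $a+\lfloor y_j\rfloor$ and $b-\lfloor y_j\rfloor$, $1\le j<q$, that lie strictly inside. Each segment then has at most $2q-1$ buckets.

A boundary $t$ contributes to the load $f(t)^2$ times the total length of its adjacent buckets. For the end of a segment, this length is at most $2y_1\le2r/w$. For $t=a+\lfloor y_j\rfloor$, both adjacent buckets lie in $[a,a+y_{j+1}]$, so the length is at most $ry_j\le2r(t-a)$.

The variables $\ln y_j$ are uniform on intervals of length $w$, and these intervals are disjoint because $w<\ln r$. So for each integer $x\ge1$,

$$\sum_j\Pr[\lfloor y_j\rfloor=x]\le\frac{\ln(1+1/x)}{w}\le\frac1{xw}.$$

Thus the points added from the left give $f(a+x)^2$ an expected coefficient of at most $2r/w$. The same holds from the right. The expected load is therefore at most $(4r/w)\|f\|^2$, and $4e^2<30$. The second bound follows from (3), since $L^{1/q}\ge w$. ∎

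For $m\ge2$, take $L=\lceil m\rceil$ and $q=\lceil\ln L\rceil$. Then $L^{1/q}\le e$ and $w\ge1/4$. We obtain a bucketing $T_0$ with

$$O(B\log m)\text{ buckets}\qquad\text{and}\qquad\mathrm{load}(T_0)=O(\|f\|^2).\tag{4}$$

#### 2.1.2 Improving the Constant to 3/2

For a nonempty set $X$ of indices, define

$$\alpha_X=\min\{f(i):i\in X,\ f(i)\ge0\},\qquad\beta_X=\min\{-f(i):i\in X,\ f(i)\le0\},$$

where an empty minimum is $\infty$. Let $s_X=\min\{\alpha_X,\beta_X\}$. On $X$, the function $f$ avoids the gap $(-\beta_X,\alpha_X)$.

If $\alpha_X\le\beta_X$, the *targets* of $X$ are $\alpha_X$ and, provided $\beta_X<5\alpha_X$, also $-\beta_X$. If $\beta_X<\alpha_X$, they are $-\beta_X$ and, provided $\alpha_X<5\beta_X$, also $\alpha_X$. Every target has magnitude at most $5s_X$.

For a set $I$ of consecutive integers, let $\bar I$ be the real interval $[\min I-\frac12,\ \max I+\frac12]$.

**Lemma 2 (Gap Lemma)** *There is a linear function $\psi$ whose values at the two ends of $\bar I$ are targets of $I$, and which satisfies*

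$$\sum_{i\in I}(f(i)-\psi(i))^2\le\frac32\sum_{i\in I}f(i)^2.$$

**Proof.** By symmetry assume $\alpha_I\le\beta_I$. If $\beta_I\ge5\alpha_I$, the constant $\psi=\alpha_I$ works term by term, because $(6/5)^2<3/2$.

Otherwise rescale so that $\alpha_I=1$ and $\beta_I=\gamma\in[1,5)$. Put

$$\pi=\frac{5-\gamma}{2(1+\gamma)}\in(0,1].$$

Choose $\psi$ at random. With probability $1-\pi$ it is the constant $1$. With probability $\pi/2$ each, it runs from $1$ to $-\gamma$ or from $-\gamma$ to $1$. At every point,

$$\mathbf E\,\psi(i)=1-\pi+\pi\,\frac{1-\gamma}2=\frac{\gamma-1}4.$$

The midpoint rule underestimates the integral of the convex function $\psi^2$, so

$$\frac1{|I|}\sum_{i\in I}\mathbf E\,\psi(i)^2\le1-\pi+\pi\,\frac{1-\gamma+\gamma^2}3=\frac\gamma2-\frac{(\gamma-2)^2}6.$$

Combining these,

$$\mathbf E\sum_{i\in I}\Big(\frac32f(i)^2-(f(i)-\psi(i))^2\Big)\ge\sum_{i\in I}\Big(\frac{(f(i)-1)(f(i)+\gamma)}2+\frac{(\gamma-2)^2}6\Big).$$

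Every summand on the right is non-negative, since $f$ avoids $(-\gamma,1)$. So one of the three choices works. ∎

To realize $\psi$ by interpolation, we need values close to the targets near both ends of $I$. We measure the failure of this by the potential

$$\Phi(X)=\min\{\alpha_X,11s_X\}^2+\min\{\beta_X,11s_X\}^2\le122\,s_X^2.$$

Neither summand decreases when $X$ is replaced by a subset.

**Lemma 3** *Let $\emptyset\ne X\subseteq I$, and let $v$ be a target of $I$. Then some $i\in X$ has $(f(i)-v)^2\le\Phi(X)-\Phi(I)$.*

**Proof.** Suppose $v=\alpha_I$; the case $v=-\beta_I$ is symmetric. Since $v\le5s_I$, the first summand of $\Phi(I)$ is $v^2$. Put $y=\min\{\alpha_X,11s_X\}\ge v$. Then

$$\Phi(X)-\Phi(I)\ge y^2-v^2\ge(y-v)^2.$$

If $y=\alpha_X$, take $i$ with $f(i)=y$. Otherwise $y=11s_X$, and we take $i$ with $|f(i)|=s_X$. Since $v\le5s_X$, this gives $|f(i)-v|\le6s_X\le y-v$. ∎

It remains to find a scale at which the potential barely grows. We use the energy-increment argument familiar from Szemerédi's regularity lemma [10].

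**Theorem 4** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that $\rho(n,B,K)\le3/2+\epsilon$ whenever $m\ge2$ and $K\ge C_\epsilon B\ln m$.*

**Proof.** Fix an integer $p\ge2$, and let $H=p^2$. We refine the bucketing $T_0$ of (4) to a bucketing $T$, and construct a function $\psi$ with

$$\|f-\psi\|^2\le\tfrac32\|f\|^2,\qquad\|I_Tf-\psi\|^2=O(\|f\|^2/p).\tag{5}$$

Set $\psi=f$ on $T_0$, and consider a bucket $[a,b]$ of $T_0$. If it has fewer than $p^{2H}$ interior points, add all of them to $T$ and set $\psi=f$ there. Otherwise let $E=\sum_{a<i<b}f(i)^2$ and proceed as follows.

*Choosing a scale.* Let $J$ be the longest initial run of interior points whose size is a multiple of $p^H$. Then $|J|\ge p^{2H}$, and fewer than $p^H$ points are left over. For $0\le h\le H$, divide $J$ into $p^h$ equal intervals, the *cells* of level $h$. Let $U_h=\sum_I|I|\,\Phi(I)$, summed over these cells. Then

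$$0\le U_0\le\dots\le U_H\le122E,$$

so some $h<H$ has $U_{h+1}-U_h\le122E/H$. Fix this level, and let $\lambda$ be the size of its cells.

Let $I^-$ and $I^+$ be the first and last of the $p$ children of a cell $I$. Put $\Delta_I=\Phi(I^-)+\Phi(I^+)-2\Phi(I)$. Since $(\lambda/p)\sum_I\Delta_I\le U_{h+1}-U_h$, we have

$$\sum_I\lambda\Delta_I\le\frac{122E}p,\qquad\text{and also}\qquad\sum_I\lambda s_I^2\le E.\tag{6}$$

*Choosing boundaries.* On each cell $I$ let $\psi$ be the function of Lemma 2, with end values $v^-$ and $v^+$. On the leftover points let $\psi=0$. This gives the first part of (5).

By Lemma 3 there are points $t_I^\pm\in I^\pm$ with $|f(t_I^\pm)-v^\pm|\le\sqrt{\Delta_I}$. Add them to $T$.

*Comparing $I_Tf$ with $\psi$.* On $I$ the slope of $\psi$ has magnitude at most $6s_I/\lambda$. Each $t_I^\pm$ is within $\lambda/p$ of the corresponding end of $\bar I$. The function $I_Tf-\psi$ is linear on $[t_I^-,t_I^+]$, so throughout that interval

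$$|I_Tf-\psi|\le\sqrt{\Delta_I}+6s_I/p.$$

Every other bucket of $T$ within $[a,b]$ joins two consecutive cells, or joins $a$ or $b$ to the nearest cell. It has at most $2\lambda/p$ interior points. For the last bucket this uses $p^H\le|J|/p^H\le\lambda/p$.

Put $\mu_I=5s_I+\sqrt{\Delta_I}$. Inside a bucket joining $I$ to $I'$, both $|I_Tf|$ and $|\psi|$ are at most $\max\{\mu_I,\mu_{I'}\}$. The same holds in the first and last buckets, with $|f(a)|$ or $|f(b)|$ in place of the missing $\mu$. Summing and applying (6),

$$\begin{aligned}\sum_{a<i<b}(I_Tf-\psi)(i)^2&=O\Big(\sum_I\lambda\big(\Delta_I+s_I^2/p\big)+\frac\lambda p\big(f(a)^2+f(b)^2\big)\Big)\\&=O\Big(\frac{E+(b-a)(f(a)^2+f(b)^2)}p\Big).\end{aligned}$$

Summing over the buckets of $T_0$ and using (4) gives the second part of (5).

By the triangle inequality,

$$\|f-I_Tf\|\le\big(\sqrt{3/2}+O(p^{-1/2})\big)\|f\|.$$

Take $p$ to be a large multiple of $\lceil\epsilon^{-2}\rceil$. Each bucket of $T_0$ was divided into at most $p^{2H}$ buckets, so $T$ has $O_\epsilon(B\log m)$ buckets. ∎

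### 2.2 Hard Arrays

#### 2.2.1 A Periodic Array

The last inequality in the proof of the Gap Lemma has no slack when $\gamma=2$ and $f$ takes only the values $1$ and $-2$. This identifies the extremal array.

**Theorem 5** *For $B\ge3$ and $1\le K\le n$, we have $\rho(n,B,K)\ge3/2-O(\sqrt{K/n})$.*

**Proof.** We may assume $K\le n/16$. Let $\ell=\lceil\sqrt{nK}\rceil$. On $[0,\ell]$ let $f(i)=-2$ if $3$ divides $i$, and $f(i)=1$ otherwise. Beyond $\ell$ let $f=0$. Put $P=g+f$, where

$$g(i)=2+3i+(n+6)\big((i-\ell)_++(i-\ell-1)_+\big).$$

Then $P(0)=0$, and the increments of $P$ are non-negative integers. Since $g$ has three pieces,

$$\mathrm{FREE}_B\le(n+1)\|f\|^2=(n+1)(2\ell+O(1)).$$

Let $T$ have at most $K$ buckets, and let $e=P-I_TP$. Both $D(\ell)$ and $D(\ell+1)$ are at least $n$. If $T$ omits either point, (2) gives $V(e)\ge n^2/6\ge3\ell$.

Otherwise $e=f-I_Tf$, and $e$ vanishes outside $(0,\ell)$. Consider a bucket $[a,b]\subseteq[0,\ell]$ with $f(a)=x$ and $f(b)=y$, so that $x,y\in\{1,-2\}$. With sums over $a\le i<b$,

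$$\sum f^2=2(b-a)+O(1),\qquad\sum f\cdot I_Tf=O(1),\qquad\sum(I_Tf)^2=(b-a)\frac{x^2+xy+y^2}3+O(1).$$

The middle estimate follows by summation by parts: $f$ has bounded partial sums, and $I_Tf$ is bounded and monotone on the bucket.

The value $(x^2+xy+y^2)/3$ is either $1$ or $4$. Hence $\|e\|^2\ge3\ell-O(K)$, and (1) gives $V(e)\ge3\ell-O(K+\ell^2/n)$. Dividing by $2\ell+O(1)$ proves the theorem. ∎

#### 2.2.2 A Monotone Array

We now place constant energy at each of $S$ scales on both sides of each breakpoint. The array deviates from a step function by a staircase version of a Zipf tail with exponent $3/2$.

Let $B\ge3$ and $N=B-2$, and let $S\ge1$ be an integer with $m\ge2\cdot4^S$. Put

$$u=\lfloor(m/2)^{1/(2S)}\rfloor\ge2,\qquad r=u^2,\qquad\ell=r^S,\qquad\varphi(x)=\sum_{j=0}^{S-1}u^{-3j}(r^j-x)_+.$$

Then $N\ell\le n/2$, $r\ge m^{1/S}/8$ and $\varphi(0)<2$. Also $\varphi$ vanishes for $x\ge\ell/4$.

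Call $[0,\ell],[\ell,2\ell],\dots,[(N-1)\ell,N\ell]$ the *blocks*. On a block $[a,b]$ let $f(i)=\varphi(i-a)+\varphi(b-i)$. Beyond $N\ell$ let $f=0$.

Call $\ell,2\ell,\dots,N\ell$ and $N\ell+1$ the *corners*. Let $g$ start at $g(0)=-\varphi(0)$ with slope $2$, and let its slope increase by $n+4$ at each corner. Then $g$ has $B$ pieces. Set $P=g+f$.

We have $D\ge n$ at the corners, $D\ge0$ elsewhere, and $P(1)>P(0)=0$. So $A$ is positive and non-decreasing. Multiplying by $u^{3(S-1)}$ makes its entries integers of size $n^{O(1)}$ and changes no ratio, so we work with the unscaled array.

**Lemma 6** *There is an absolute constant $c>0$ such that this array satisfies, for every $K\ge1$,*

$$\frac{\mathrm{AVG}_K(A)}{(n+1)\|f\|^2}\ge c\,m^{1/S}\,\frac{(2S+1)N+2-K}{SN}.$$

*In particular, the right side is a lower bound on $\rho(n,B,K)$.*

**Proof.** On the integers $x\ge0$, the $j$'th summand of $\varphi$ has maximum $u^{-j}$ and sum at most $u^j$. Summands $j\le j'$ therefore have inner product at most $u^{j-j'}$. It follows that $\sum_{x\ge0}\varphi(x)^2\le3S$ and $\|f\|^2\le6SN$.

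So it suffices to show that every $T$ with at most $K$ buckets has

$$V(e)\ge\big((2S+1)N+2-K\big)\frac r{256},\qquad\text{where }e=P-I_TP.\tag{7}$$

The right side is at most $n$, because $Sr\le\ell$. If $T$ omits a corner, then (2) gives $V(e)\ge n^2/6\ge n$. So assume $T$ contains all $N+1$ corners.

For each end of each block and each $0\le j<S$, define a *zone*: the points of the block whose distance from that end lies in $[r^j/2,\ r^{j+1}/2)$. The $2SN$ zones are disjoint and contain no end of a block. At most $K-N-2$ of them contain a boundary, so at least $(2S+1)N+2-K$ are empty.

On a bucket $[a,b]$ we have

$$-e=\sum_{a<\tau<b}D(\tau)\,\Gamma_\tau,$$

where $\Gamma_\tau$ is the tent on $[a,b]$ with peak at $\tau$ and height

$$\frac{(\tau-a)(b-\tau)}{b-a}\ge\frac12\min\{\tau-a,\ b-\tau\}.$$

Indeed, both sides vanish at $a$ and $b$ and have the same second differences. All terms are non-negative, so $\|e\|^2\ge\sum_{\tau\notin T}D(\tau)^2\|\Gamma_\tau\|^2$. The trapezoid rule overestimates the integral of a convex function, so $\|\Gamma_\tau\|^2$ is at least $(b-a)/3$ times the squared height.

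Take an empty zone of index $j$, and let $\tau$ be its point at distance $r^j$ from the end of the block. Then $D(\tau)=u^{-3j}$. Since $r\ge4$, the bucket containing $\tau$ extends at least $r^j/2$ on each side of $\tau$, and has length at least $3r^{j+1}/8$. Therefore

$$D(\tau)^2\|\Gamma_\tau\|^2\ge r^{-3j}\cdot\frac{r^{2j}}{16}\cdot\frac{r^{j+1}}8=\frac r{128}.$$

Finally, $e$ is nonzero on at most $N\ell\le n/2$ points, so (1) gives $V(e)\ge\|e\|^2/2$. This proves (7). ∎

### 2.3 The Trade-off Between Buckets and Error

Lemmas 1 and 6 match in each of the following regimes.

**Theorem 7**

1. *Let $B\ge3$ and $2\le R\le m$. The least $K$ with $\rho(n,B,K)\le R$ is $\Theta(B\log m/\log R)$.*

2. *Fix an integer $q\ge1$ and a real $k$ with $2q-1<k<2q+1$. If $B$ and $m$ are sufficiently large in terms of $k$, then $\rho(n,B,\lfloor kB\rfloor)=\Theta_k(m^{1/q})$.*

3. *For integers $q$ with $1\le q\le(\ln m)/4$ and $B\ge10q$,*
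$$\rho(n,B,2qB)=\Theta\Big(\frac{m^{1/q}}{\min\{q,\ (\ln m)/q\}}\Big).$$

*The constants in parts 1 and 3 are absolute.*

**Proof.** *Part 1.* For $R<1024$, the upper bound is Theorem 4 with $\epsilon=1/2$. For $R\ge1024$, apply Lemma 1 with $L=\lceil m\rceil$ and $q=\lceil2\ln L/\ln R\rceil\le3\ln L/\ln R$. Then $w\ge1$, the ratio is at most $32\sqrt R\le R$, and there are at most $4qB$ buckets.

For the lower bound, suppose $\rho(n,B,K)\le R$. An increasing array with exactly $B$ distinct values shows that $K\ge B$. Put $S=\lceil3K/B\rceil\le4K/B$. If $m<2\cdot4^S$, then $K=\Omega(B\log m)$ and we are done. Otherwise Lemma 6 applies, and $K\le SB/3\le SN$. It gives $R\ge cm^{1/S}$, so $S=\Omega(\log m/\log R)$.

*Part 2.* For the upper bound, apply Lemma 1 with $L=\lceil(2q-1)m/(k-2q+1)\rceil$, which gives at most $kB$ buckets. For the lower bound, apply Lemma 6 with $S=q$. For large $B$ we have $(2q+1)(B-2)-kB=\Omega_k(B)$.

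*Part 3.* For the upper bound, apply Lemma 1 with $L=\lceil2qm\rceil$. There are at most $2qB$ buckets, $L^{1/q}\le3m^{1/q}$, and $w\ge\frac12\min\{q,(\ln m)/q\}$.

For the lower bound, let $d=\lfloor q^2/\ln m\rfloor$ and $S=q+d\le5q/4$. Since $S\le\frac5{16}\ln m$ and $m\ge e^4$, we have $m\ge2\cdot4^S$. Since $N\ge8q$,

$$(2S+1)N-2qB=(2d+1)N-4q\ge(2d+1)N/2.$$

Moreover $2d+1\ge\max\{1,q^2/\ln m\}$, and

$$m^{1/S}\ge m^{1/q-d/q^2}\ge m^{1/q}/e.$$

Substituting these in Lemma 6 completes the proof. ∎

## 3 Wavelet-based Representations

Let $n$ be a power of two. We consider summaries of the array $A$ itself by a few Haar basis vectors. (The wavelet theorem of [3] instead transforms the table of range sums.) Define $\omega(n,B,K)$ in the same way as $\rho$, comparing the best choice of at most $K$ true Haar coefficients with the best choice of at most $B$ coefficients of arbitrary value.

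For a dyadic interval $I=[a,b]$ of length $|I|=b-a\ge2$, let $\Lambda_I$ be the symmetric tent of height one on $I$. Every function $F$ on $\{0,\dots,n\}$ has the unique Faber–Schauder expansion

$$F(i)=F(0)+\frac{F(n)-F(0)}n\,i+\sum_Id_I(F)\Lambda_I(i),\qquad d_I(F)=F\Big(\frac{a+b}2\Big)-\frac{F(a)+F(b)}2.\tag{8}$$

The prefix sums of the Haar vectors are multiples of the function $i$ and of the tents. So keeping a true Haar coefficient of $A$ means keeping the corresponding term of (8) for $P$.

This is again a form of interpolation. However, the sample points can no longer be moved, and so the method of Section 2.1 is not available.

**Theorem 8** *If $n$ is a power of two and $4\le2B\le K\le n/16$, then $\omega(n,B,K)=\Theta(n/K)$.*

**Proof.** *Upper bound.* The best summary with arbitrary values has SSE $(n+1)\|f\|^2$, where $f=P-g$ and $g$ is a constant plus at most $B$ terms.

Let $M$ be the power of two in $(K/4,K/2]$, and let $h=n/M$. Keep the linear term, the $M-1$ tents with $|I|>h$, and the terms used by $g$. These are at most $K$ terms. Let $\Pi$ be the projection that retains them, together with the constant term of (8). Since $\Pi g=g$, the prefix error is $f-\Pi f$.

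The constant, the linear term and the tents with $|I|>h$ together interpolate $f$ at the multiples of $h$. By convexity, this part of $\Pi f$ has norm at most $\sqrt h\,\|f\|$.

For each length $\lambda\le h$, the tents of that length are orthogonal and have squared norm at most $\lambda/2$. Cauchy–Schwarz gives $\sum_{|I|=\lambda}d_I(f)^2\le3\|f\|^2$. So the retained tents of length $\lambda$ contribute norm at most $\sqrt{3\lambda/2}\,\|f\|$.

Summing over $\lambda=h,h/2,\dots,2$ gives $\|\Pi f\|=O(\sqrt h)\|f\|$. By (1), the ratio is $O(h)=O(n/K)$.

*Lower bound.* Now let $M$ be the power of two in $[4K,8K)$, and let $h=n/M\ge2$. Write $\Lambda=\Lambda_{[0,n]}$. Let $f$ equal $\Lambda$ at the multiples of $h$ and zero elsewhere, and put

$$P(i)=2i+\Lambda(i)+f(i).$$

The array is non-negative, and it is integral after multiplication by $n$. Two coefficients of arbitrary value achieve SSE at most $(n+1)\|f\|^2\le(n+1)M$.

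In the expansion of $P$, the linear term is $2i$ and the coefficient of $\Lambda$ is $2$. If $h<|I|<n$, then $d_I(P)=0$, because $\Lambda$ is linear on $I$ and agrees with $f$ at the three points sampled by $d_I$. Every remaining tent lies in one of the $M$ dyadic cells of length $h$.

So any $K$ true terms leave at least $M/2-K$ cells in the left half untouched by these short tents. Those cells have at least $(M/2-K)(h-1)\ge n/8$ interior points. At all of these points the prefix error is $\kappa i$, for a single slope $\kappa\in\{\pm2/n,\ 2\pm2/n\}$.

Any $j$ distinct integers have total squared deviation at least $(j^3-j)/12$ from their mean. Hence $V(e)=\Omega(\kappa^2n^3)=\Omega(n)$, and the ratio is $\Omega(n/M)=\Omega(n/K)$. ∎

## 4 Heuristics and benchmarks

We report no experiments. Instead we derive worst-case statements about the methods that were compared experimentally in [3].

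Our histogram constructions start from $g$, but an algorithm does not need to know it. Every upper bound in Section 2 was proved for $\|P-I_TP\|^2$. This quantity is a sum over buckets, so the dynamic program for prefix queries [7] minimizes it in $O(n^2K)$ arithmetic operations. That program therefore attains all of those bounds.

The A0 heuristic of [3] minimizes a different sum. It takes the SSE and, for each query that crosses a boundary, deletes the cross term between the errors of the two end pieces.

**Corollary 9** *A0 attains the upper bounds of Theorems 4 and 7 with at most twice the error. In particular, for $m\ge2$ and a budget of $O_\epsilon(B\log m)$ buckets, its SSE is at most $(3+\epsilon)\,\mathrm{FREE}_B(A)$.*

**Proof.** For a query that crosses a boundary, A0 charges $e(a)^2+e(b)^2$ in place of $(e(b)-e(a))^2$. So its objective $F$ satisfies $SSE\le2F$. Expanding, and using that $e$ vanishes on $T$,

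$$F=(n+1)\|e\|^2-\sum_{\text{buckets }[a,b]}\Big(\sum_{a<i<b}e(i)\Big)^2\le(n+1)\|e\|^2.$$

So the minimizer of $F$ has SSE at most $2(n+1)\min_T\|P-I_TP\|^2$. ∎

OPT-A-reopt keeps the boundaries of OPT-A and optimizes the stored values. The authors of [3] asked whether it is significantly better than OPT-A.

Their SAP1 histogram estimates the suffix sums and the prefix sums of each bucket by two optimized linear functions. It uses true averages for whole buckets and for queries inside one bucket. It takes five words per bucket, against two for OPT-A.

**Corollary 10** *Let $B\ge16$ and $m\ge8$. There is a non-decreasing array on which*

1. *$B$-bucket OPT-A has $\Omega(m)$ times the error of $B$-bucket OPT-A-reopt, and*
2. *OPT-A with $\lfloor5B/2\rfloor$ buckets has $\Omega(m)$ times the error of $B$-bucket SAP1.*

*Moreover, OPT-A needs $\Omega(B\log m)$ buckets to be within a fixed constant factor of $B$-bucket SAP1 on all non-decreasing arrays.*

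**Proof.** Use the array of Section 2.2.2.

For part 1 take $S=1$. The bucketing at the corners has $|e|<2$ on the blocks and $e=0$ elsewhere, so $V(e)\le2n<n^2/6$. By (2), it is the OPT-A bucketing for $B$ buckets. Re-optimizing its values gives SSE at most $(n+1)\|f\|^2$. Now apply Lemma 6 with $K=B$.

For SAP1, take any admissible $S$ and the same bucketing. In a bucket $[a,b]$, estimate the suffix sum that starts at position $i+1$ by $P(b)-g(i)$. Estimate the prefix sum that ends at position $j$ by $g(j)-P(a)$. Both are linear functions. Every query that crosses a boundary then gets the same answer as it does from $g$.

The one-element bucket $[N\ell,N\ell+1]$ answers its internal query exactly. In every other bucket $f(a)=f(b)$, so the true average equals the slope of $g$. Thus SAP1 has SSE at most $(n+1)\|f\|^2$.

Part 2 is now Lemma 6 with $S=1$, since $3N+2-5B/2\ge B/4$. The last claim follows from the lower-bound argument in part 1 of Theorem 7. ∎

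## 5 Conclusions

For sum-squared error over all ranges, storing averages costs a factor $\Theta(\log(n/B))$ in space to stay within a constant of the best $B$-bucket histogram. After that it still costs a factor $3/2$ in error, which no sublinear budget removes. Storing true Haar coefficients of the array costs much more. These are worst-case statements, and they do not contradict the measurements of [3] on a particular dataset.

Two questions remain. Our proof of Theorem 4 gives only $C_\epsilon=\exp(O(\epsilon^{-4}\log(1/\epsilon)))$ for small $\epsilon$, and we do not know whether a polynomial in $1/\epsilon$ suffices. Also, part 2 of Theorem 7 excludes the odd integers $k$, where the staircase steps down, and we have not determined the ratio at those points.
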